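\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\hb}{\bar h}
\allowdisplaybreaks

\begin{document}
\title{On a Sum Capacity Theorem for Many-to-one Gaussian Interference
Channels: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main sum capacity theorem of Gnanasambandam,
Chaluvadi and Bhashyam for the $K$-user Gaussian many-to-one interference
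channel, under exactly their channel conditions. In this regime, some
interferers are weak and are treated as noise, the others are decoded, and
one decoded interferer limits the sum rate. Achievability is checked at one
explicit rate tuple, without Fourier-Motzkin elimination. The converse
consists of two linear changes of variables, and uses neither the entropy
power inequality nor any extremal inequality beyond the Gaussian maximum
entropy bound. The same tools also prove the other three sum capacity
theorems of their paper, each under its original conditions.
\end{abstract}

\section{Introduction}
Exact sum capacity results for the $K$-user Gaussian interference channel
(IC) are available only in special regimes. For two users, the strong
interference regime was settled in \cite{HK81,Sato81}. In
\cite{SKC09,MK09,AV09}, treating interference as noise was shown to be sum
rate optimal when the interference is sufficiently weak.

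In the many-to-one IC, all the cross links end at one receiver. In the
one-to-many IC, they all start at one transmitter. Both capacity regions
were approximated to within a constant gap in \cite{BPT10}. Exact sum
capacities under weak interference were found in \cite{AV09} and, for the
many-to-one IC, in \cite{CJ09}. In \cite{PBC16}, many-to-one regimes were
identified in which it is optimal to cancel some interferers and treat the
rest as noise. Gnanasambandam, Chaluvadi and Bhashyam \cite{GCB17} then
obtained four sum capacity theorems for {\em simple Han-Kobayashi (HK)
schemes}, in which codebooks are Gaussian and each interferer is either
decoded in full or treated as noise. Their main result is
\cite[Thm.~4]{GCB17}, the case they call $\mathcal{MI}k_1$.

We know of two proofs of this theorem. In \cite{GCB17}, achievability comes
from the HK region through two inductive Fourier-Motzkin eliminations. The
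converse uses a genie and three auxiliary results: the Gaussian
maximization of conditional entropy, a Gaussian Markov chain criterion, and
the extremal inequality \cite[Lemma~2]{PBC16}. The last of these rests on
\cite[Lemma~5]{AV09}, which is proved by the entropy power inequality (EPI)
and a concave maximization. In \cite{CMB19}, the theorem is recovered from
results for general $K$-user ICs, again by Fourier-Motzkin elimination, a
genie and the EPI.

In this paper, we prove the theorem under the same channel conditions
without this machinery (Theorem~\ref{thm:main}). For achievability, we
write down an optimal rate tuple, and the hypotheses turn out to be its
decoding conditions. For the converse, we build the noise at receiver 1 out
of the noises at the other receivers. A rotation then handles the weak
interferers, and a shear handles the interferer that limits the sum rate.
We use only Fano's inequality, the basic rules of differential entropy, and
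random coding for the Gaussian multiple access channel (MAC).
Theorems~\ref{thm:zero}--\ref{thm:last} treat the other three regimes of
\cite{GCB17} in the same way, and are not needed for
Theorem~\ref{thm:main}. The capacity formulas and channel conditions are
all due to \cite{GCB17}; our contribution is the shorter derivation. The
sources of the individual ideas are given in Remarks~\ref{rem:rot} and
\ref{rem:shear}.

\section{Channel Models in standard form}
The Gaussian many-to-one IC is
\begin{align*}
y_1&=x_1+\sum_{i=2}^K h_ix_i+z_1,\\
y_i&=x_i+z_i,\qquad 2\le i\le K,
\end{align*}
and the Gaussian one-to-many IC is
\begin{align*}
y_i&=x_i+h_ix_K+z_i,\qquad 1\le i\le K-1,\\
y_K&=x_K+z_K.
\end{align*}
All quantities are real. The noises are independent standard Gaussians,
i.i.d.\ in time. Transmitter $i$ has power constraint $P_i$ and sends an
independent message to receiver $i$. We write $C(x)=\frac12\log(1+x)$, and
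use bold letters for blocks of length $n$.

By Fano's inequality, every achievable sum rate is at most
\begin{equation}\label{eq:fano}
\frac1n\sum_{i=1}^K I(\bx_i;\by_i)+\epsilon_n,\qquad \epsilon_n\to0,
\end{equation}
for some independent inputs with $E\|\bx_i\|^2\le nP_i$. Each converse
below bounds the sum in (\ref{eq:fano}) for all such inputs.

\section{Achievable rates and an entropy bound}
\subsection{Successive decoding}
We use the random coding theorem for the Gaussian MAC
\cite[Ch.~15]{CT06}, \cite[Ch.~4]{EK11} in the following form. Suppose a
receiver observes a sum of codewords from independent i.i.d.\ Gaussian
codebooks, with received powers $p_i$, $i\in\cD$, in independent i.i.d.\
Gaussian noise of variance $\nu$. If
\begin{equation}\label{eq:mac}
\sum_{i\in\cA}R_i\le C\Big(\frac1\nu\sum_{i\in\cA}p_i\Big)
\qquad\forall\,\cA\subseteq\cD,
\end{equation}
then, for any fixed $0<\delta<1$, it can decode all of them at the rates
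$(1-\delta)R_i$, with an error probability whose average over the codebooks
tends to zero.

Our schemes use one such codebook per transmitter. A receiver decodes a
group of codewords, subtracts them, and moves on to the next group. On
average over the codebooks, the remaining codewords are i.i.d.\ Gaussian
and count as noise. By the union bound, a rate tuple is in the capacity
region if (\ref{eq:mac}) holds at every stage of every receiver. As usual,
the power constraints are met by drawing the codebooks at slightly reduced
power and replacing any offending codeword by zero.

\subsection{Entropy under a rotation}
For a random vector $\bv$ of dimension $d$, let
\[
\hb(\bv)=h(\bv)-\tfrac d2\log 2\pi e,\qquad
V(\bv)=\tfrac1d E\|\bv-E\bv\|^2,
\]
and normalize conditional entropies in the same way. A standard Gaussian
vector has $\hb=0$, and $V$ is additive over independent summands. We use
the chain rule, the fact that conditioning does not increase entropy, and
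the rules \cite[Ch.~8]{CT06}
\begin{equation}\label{eq:rules}
\hb(M\bv)=\hb(\bv)+\log|\det M|,\quad
\hb(\bv)\le\tfrac d2\log V(\bv),
\end{equation}
where $M$ is an invertible matrix. Every entropy in Section~\ref{sec:sum}
is finite, since each vector there is a nondegenerate Gaussian plus an
independent vector of finite power.

\begin{lemma}\label{lem:rot}
Let $\bu_1,\dots,\bu_m$ be independent random vectors in $\mathbb R^n$ with
finite entropies and $V(\bu_i)\le1$. Let $\bv_j=\sum_iO_{ji}\bu_i$, where
$O$ is an $m\times m$ orthogonal matrix. Then, for every
$\cJ\subseteq\{1,\dots,m\}$,
\[
\sum_{i=1}^m\hb(\bu_i)\le\sum_{j\in\cJ}\hb(\bv_j).
\]
\end{lemma}
\begin{proof}
By independence, $|\det O|=1$ and subadditivity,
\[
\sum_i\hb(\bu_i)=\hb(\bv_1,\dots,\bv_m)\le\sum_j\hb(\bv_j).
\]
Each term on the right is at most zero, because
$V(\bv_j)=\sum_iO_{ji}^2V(\bu_i)\le1$. Drop the terms with $j\notin\cJ$.
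\end{proof}

\section{Sum capacity results}\label{sec:sum}
\subsection{Gaussian many-to-one IC}
Receiver 1 will decode the interferers in $\cB=\{2,\dots,k\}$ and treat
those with $i>k$ as noise. Define
\[
N=1+\sum_{i=k+1}^K h_i^2P_i,\qquad p(\cA)=\sum_{i\in\cA}h_i^2P_i .
\]

{\em The case $\mathcal{MI}k_1$:} Here interferer $k$ limits the sum rate.
Put $L=N+P_1+h_k^2P_k$.

\begin{theorem}[{\cite[Thm.~4]{GCB17}}]\label{thm:main}
Let $2\le k\le K$. Suppose that the Gaussian many-to-one IC satisfies
\begin{equation}\label{eq:ach}
\frac{N+P_1+p(\cA)}{\prod_{i\in\cA}(1+P_i)}\ge\frac{L}{1+P_k}
\qquad\forall\,\cA\subseteq\cB,
\end{equation}
and that, for some real $\rho$,
\begin{equation}\label{eq:con}
\sum_{i=k+1}^K h_i^2\le1-\rho^2,\qquad \rho h_k=N.
\end{equation}
Then its sum capacity is
\begin{equation}\label{eq:cap}
S=\sum_{\substack{i=2\\ i\ne k}}^K C(P_i)
+C\Big(\frac{P_1+h_k^2P_k}{N}\Big),
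\end{equation}
and it is achieved by a simple HK scheme.
\end{theorem}

Condition (\ref{eq:ach}) is the product condition of \cite[Thm.~4]{GCB17},
divided by $\prod_{i=2}^K(1+P_i)$ and written with
$\cA=\cB\setminus\mathcal N$. The set $\cA=\{k\}$, which is omitted there,
gives an identity.

\begin{proof}
For achievability, take
\[
R_1=C\Big(\frac{P_1}{N}\Big),\qquad
R_k=C\Big(\frac{h_k^2P_k}{N+P_1}\Big),
\]
and $R_i=C(P_i)$ for all other $i$. These rates add up to $S$. With
$\cA=\emptyset$, (\ref{eq:ach}) says that $R_k\le C(P_k)$, so every
receiver $i\ge2$ can decode its message. Receiver 1 first decodes users
$2,\dots,k-1$ jointly, in noise of variance $L$. For
$\cA\subseteq\{2,\dots,k-1\}$, condition (\ref{eq:ach}) applied to
$\cA\cup\{k\}$ says that $\sum_{i\in\cA}C(P_i)\le C(p(\cA)/L)$, which is
(\ref{eq:mac}). It then decodes user $k$ in noise $N+P_1$, and finally user
1 in noise $N$, as the choice of $R_k$ and $R_1$ allows.

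For the converse, let $\bs=\sum_{i=k}^Kh_i\bx_i+\bz_1$. Since $\by_1$ is
$\bx_1+\bs$ plus an independent vector,
\begin{align}
I(\bx_1;\by_1)&\le I(\bx_1;\bx_1+\bs)\le\tfrac n2\log L-\hb(\bs),
\label{eq:one}\\
I(\bx_i;\by_i)&=\hb(\by_i)\le nC(P_i),\qquad i\ge2.\label{eq:ptp}
\end{align}
We will show that
\begin{equation}\label{eq:key}
\sum_{i=k}^K\hb(\by_i)\le\hb(\bs)-\frac n2\log N+n\sum_{i=k+1}^KC(P_i).
\end{equation}
Adding (\ref{eq:one}), (\ref{eq:key}), and (\ref{eq:ptp}) for $2\le i<k$
cancels $\hb(\bs)$ and gives $\sum_iI(\bx_i;\by_i)\le nS$, as required.

If $\rho^2=1$, then $h_i=0$ for $i>k$, $N=1$ and $|h_k|=1$. Hence
$\hb(\bs)=\hb(\by_k)$, and (\ref{eq:key}) follows from (\ref{eq:ptp}). So
let $\rho^2<1$.

{\em Choice of the noise.} Add a silent user $K+1$, with $P_{K+1}=0$ and
$\by_{K+1}=\bz_{K+1}$, and choose $h_{K+1}$ so that
$\sum_{i=k+1}^{K+1}h_i^2=1-\rho^2$. Inequality (\ref{eq:key}) involves only
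the separate laws of $\bs$ and the $\by_i$. We may therefore take the
standard Gaussian vector $\bz_1$ to be
$\rho\bz_k+\sum_{i=k+1}^{K+1}h_i\bz_i$. Then
\[
\bs=h_k\bx_k+\rho\bz_k+\bt,\qquad \bt=\sum_{i=k+1}^{K+1}h_i\by_i .
\]
The vector $\bt$ is independent of $(\bx_k,\bz_k)$, and $V(\bt)\le\tau^2$,
where $\tau>0$ is defined by
\[
\tau^2=\sum_{i=k+1}^{K+1}h_i^2(1+P_i)=N-\rho^2 .
\]

{\em Rotation.} The vectors $\bu_i=\by_i/\sqrt{1+P_i}$, $k<i\le K+1$, are
independent, with $V(\bu_i)\le1$ and $\hb(\bu_{K+1})=0$. The coefficients
$h_i\sqrt{1+P_i}/\tau$ of $\bt/\tau$ in terms of the $\bu_i$ form a unit
vector. Take it as the first row of $O$. Lemma~\ref{lem:rot} with
$\cJ=\{1\}$ gives
\begin{equation}\label{eq:rot}
\sum_{i=k+1}^K\big(\hb(\by_i)-nC(P_i)\big)\le\hb(\bt)-n\log\tau .
\end{equation}

{\em Shear.} Since $1/h_k=\rho/N$, the vector
\[
\bw=\by_k-\frac{\bs}{h_k}=\frac{\tau^2\bz_k-\rho\,\bt}{N}
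\]
does not contain $\bx_k$, and
$V(\bw)\le(\tau^4+\rho^2\tau^2)/N^2=\tau^2/N$. Therefore
\begin{align}
\hb(\by_k)+\hb(\bt)&\overset{(a)}{\le}\hb(\by_k,\bs)
\overset{(b)}{=}\hb(\bw,\bs)\nonumber\\
&\overset{(c)}{\le}\hb(\bs)+n\log\tau-\tfrac n2\log N,\label{eq:shear}
\end{align}
where (a) holds because
$\hb(\bt)=\hb(\bs|\bx_k,\bz_k)\le\hb(\bs|\by_k)$, (b) because the map
$(\by_k,\bs)\mapsto(\bw,\bs)$ has determinant one, and (c) by subadditivity
and (\ref{eq:rules}). The sum of (\ref{eq:rot}) and (\ref{eq:shear}) is
(\ref{eq:key}).
\end{proof}

\begin{remark}
In \cite[Remark~3]{GCB17}, joint decoding of the desired and interfering
signals is described as necessary in this regime. The scheme above shows
that the desired signal can be decoded last, once user $k$ lowers its rate
to $C(h_k^2P_k/(N+P_1))$.
\end{remark}

\begin{remark}\label{rem:rot}
Choosing the noise correlation to suit a converse goes back to Sato
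\cite{Sato78}. Writing weak interference plus noise as a combination of the
other receivers' outputs is done in \cite{CJ09,PBC16}. Inequality
(\ref{eq:rot}) is the instance of \cite[Lemma~2]{PBC16} that is needed in
\cite{GCB17}. Bounds of this kind were obtained without the EPI in
\cite[Lemma~4]{AV09} and \cite[Lemma~1]{CJ09}, by reduction to a single
letter and Gaussian extremality. Combining a rotation with subadditivity is
a known device; see, e.g., \cite{MNT19}. Tan and Jafar \cite{TJ26} recently
used rotations of normalized observations, in a longer incremental
argument, for a genie-free converse for the two-user IC.
\end{remark}

\begin{remark}\label{rem:shear}
The signal $\bs$, and the correlation $\rho$ of its noise with $\bz_k$, are
taken from the genie in \cite{GCB17}. There, $h(\by_k|\bs)$ is compared
with its value for Gaussian inputs, and a Markov chain criterion is used to
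simplify the result. Cancelling $\bx_k$ in $\bw$ replaces both steps by one
variance computation. The resulting bound
$\hb(\by_k)+\hb(\bt)\le\hb(\bs)+\hb(\bw)$ is a form of the entropic Ruzsa
triangle inequality; compare \cite{KM14} and \cite[Lemma~1.1]{GMT23}.
\end{remark}

{\em The case $\mathcal{MI}k_0$:} Here no interferer limits the sum rate,
and the rotation alone suffices.

\begin{theorem}[{\cite[Thm.~3]{GCB17}}]\label{thm:zero}
Let $1\le k\le K$. Suppose that $\sum_{i=k+1}^Kh_i^2\le1$ and
\[
\prod_{i\in\cA}(1+P_i)\le1+\frac{p(\cA)}{N+P_1}
\qquad\forall\,\cA\subseteq\cB .
\]
Then the sum capacity of the Gaussian many-to-one IC is
$C(P_1/N)+\sum_{i=2}^KC(P_i)$.
\end{theorem}
\begin{proof}
For achievability, take $R_1=C(P_1/N)$ and $R_i=C(P_i)$ for $i\ge2$. The
product condition is (\ref{eq:mac}) for decoding $\cB$ in noise $N+P_1$.
Receiver 1 does this, and then decodes its own message.

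For the converse, choose the noise as above with $\rho=0$, so that
$\bt=\sum_{i=k+1}^Kh_i\bx_i+\bz_1$ and $\tau^2=N$. The derivation of
(\ref{eq:rot}) is unchanged. Add (\ref{eq:rot}), the bound
$I(\bx_1;\by_1)\le\frac n2\log(N+P_1)-\hb(\bt)$, and (\ref{eq:ptp}) for
$i\in\cB$.
\end{proof}

\subsection{Gaussian one-to-many IC}
For $1\le i\le K-1$, put $\bs_i=h_i\bx_K+\bz_i$ and $N_i=1+h_i^2P_K$. Then
\begin{equation}\label{eq:otm}
I(\bx_i;\by_i)\le\tfrac n2\log(N_i+P_i)-\hb(\bs_i),
\end{equation}
and also $I(\bx_i;\by_i)\le nC(P_i)$. We now apply Lemma~\ref{lem:rot} with
a prescribed column instead of a prescribed row.

\begin{theorem}[{\cite[Thm.~5]{GCB17}}]\label{thm:otm}
Let $0\le k\le K-1$ and $\cJ=\{k+1,\dots,K-1\}$. Suppose that
$h_i^2\ge1+P_i$ for $1\le i\le k$, and that
$\sum_{j\in\cJ}h_j^2(1+P_K)/N_j\le1$. Then the sum capacity of the Gaussian
one-to-many IC is
\[
\sum_{i=1}^kC(P_i)+\sum_{j\in\cJ}C(P_j/N_j)+C(P_K).
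\]
\end{theorem}
\begin{proof}
For achievability, give each user the rate shown in the formula. A receiver
$i\le k$ can decode user $K$ first, since $h_i^2P_K/(1+P_i)\ge P_K$. The
receivers in $\cJ$ treat user $K$ as noise.

For the converse, let $\bu=\by_K/\sqrt{1+P_K}$, so that
$I(\bx_K;\by_K)=nC(P_K)+\hb(\bu)$. By (\ref{eq:otm}) for $j\in\cJ$, and the
bound $nC(P_i)$ for $i\le k$, it is enough to show that
\begin{equation}\label{eq:col}
\hb(\bu)\le\sum_{j\in\cJ}\hb\big(\bs_j/\sqrt{N_j}\big).
\end{equation}
The numbers $a_j=h_j\sqrt{(1+P_K)/N_j}$, $j\in\cJ$, satisfy
$\sum_ja_j^2\le1$. Append one entry to obtain a unit vector, and take it as
the first column of $O$. Apply Lemma~\ref{lem:rot} to $\bu$ and $|\cJ|$ new
independent standard Gaussian vectors. The output $\bv_j$ of the row
containing $a_j$ is $h_j\bx_K/\sqrt{N_j}$ plus independent i.i.d.\ Gaussian
noise of variance
\[
\frac{a_j^2}{1+P_K}+1-a_j^2=\frac1{N_j}.
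\]
Thus $\bv_j$ has the law of $\bs_j/\sqrt{N_j}$, and the lemma gives
(\ref{eq:col}).
\end{proof}

The last regime needs only the classical strong interference argument
\cite{Sato81}.

\begin{theorem}[{\cite[Thm.~6]{GCB17}}]\label{thm:last}
Suppose that, for some $l\le K-1$, we have $1\le h_l^2\le1+P_l$ and
$h_l^2/(1+P_l)\le h_i^2/(1+P_i)$ for all $i\le K-1$. Then the sum capacity
of the Gaussian one-to-many IC is
\[
\sum_{\substack{i=1\\ i\ne l}}^{K-1}C(P_i)+C(P_l+h_l^2P_K).
\]
\end{theorem}
\begin{proof}
For achievability, take $R_i=C(P_i)$ for $i\le K-1$ and
$R_K=C(h_l^2P_K/(1+P_l))$. By the hypotheses, $R_K\le C(P_K)$ and every
receiver $i\le K-1$ can decode user $K$ first.

For the converse, $h_l^2\ge1$ makes $\by_K$ a stochastically degraded
version of $\bs_l$. Hence
$I(\bx_K;\by_K)\le I(\bx_K;\bs_l)=\hb(\bs_l)$. Add (\ref{eq:otm}) for
$i=l$, and the bounds $nC(P_i)$ for the remaining users.
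\end{proof}

\section{Conclusions}
Under its original channel conditions, the main sum capacity theorem of
\cite{GCB17} follows from one explicit rate tuple, one rotation and one
shear. The shear is not needed in the other three regimes of that paper.
None of the four proofs requires the HK rate region, Fourier-Motzkin
elimination or the EPI.

\end{document}
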